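# Asymptotically Tight Lower Bound on the Access Bandwidth of Degraded-Read-Friendly $(K+2,K,4)$-MDS Array Codes

Claude

*Autonomous unpublished manuscript*

## I. Preliminary

*Notation:*

- $[n]\triangleq\{1,\dots,n\}$ and $x_+\triangleq\max\{x,0\}$.
- $N=K+r$ is the number of nodes, where $K\ge1$ and $r\ge2$. Each node stores $\ell$ symbols from a finite alphabet $\Sigma$ with $|\Sigma|\ge2$.
- $\Omega\triangleq[N]\times[\ell]$ is the set of positions. *Node* $j$ is $\{j\}\times[\ell]$, and *row* $a$ is $[N]\times\{a\}$.
- $\alpha_Y$ is the restriction of $\alpha\in\Sigma^\Omega$ to $Y\subseteq\Omega$.
- Constants hidden in $O(\cdot)$ depend only on $r$ and $\ell$.

**Definition 1.** A $(K+r,K,\ell)$-*MDS array code* is a set of $|\Sigma|^{K\ell}$ arrays in $\Sigma^\Omega$ in which any $K$ nodes determine the array. It is *degraded read friendly* (DRF) if every symbol is determined by the other symbols of its row.

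Linearity is not assumed, and a symbol may be a long packet. The codes of Wu et al. [1], whose parity-check matrices begin with a row of identity blocks, are DRF.

**Definition 2.** A *repair process* $P$ consists of fixed sets $Z_{i,j}\subseteq[\ell]$, $i\ne j$, such that node $i$ is determined by the symbols $\alpha_{j,a}$ with $j\ne i$ and $a\notin Z_{i,j}$. Thus the repair of $i$ *skips* the rows $Z_{i,j}$ at helper $j$. We write
$$B_{i,j}\triangleq\ell-|Z_{i,j}|,\qquad B(P)\triangleq\sum_{i\ne j}B_{i,j},$$
$$Z_i\triangleq\bigcup_{j\ne i}Z_{i,j},\qquad U_i\triangleq\{(j,a):j\ne i,\ a\in Z_{i,j}\}.$$
The pair $(i,j)$ is *overloaded* if $B_{i,j}>\ell/r$, and $F(P)$ is the number of overloaded pairs.

The cut-set bound [8] gives $B(P)\ge\frac{\ell}{r}N(N-1)$. We compare our bounds with the following construction of Guruswami and Rawat [7].

**Example (the grouped code).** Let $\ell=r^m$ and index the rows by $x\in\mathbb Z_r^m$. Give each node $j$ a label $(t_j,u_j)\in[m]\times\mathbb Z_r$, using the $rm$ labels as evenly as possible.

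- For distinct nonzero field elements $\theta_j$ and for $\gamma\neq0$, impose the checks
$$\sum_{j}\theta_j^{s}\alpha_{j,x}+\gamma\,\mathbf 1_{s\ge1}\sum_{j:\,x_{t_j}=u_j}\alpha_{j,\,x+se_{t_j}}=0,\qquad x\in\mathbb Z_r^m,\quad 0\le s<r,$$
where $e_t$ is the $t$th unit vector. The checks with $s=0$ make the code DRF.
- The determinant belonging to any $r$ nodes is a polynomial in $\gamma$. At $\gamma=0$ it is, up to sign, a power of a Vandermonde determinant. Over a large enough field, some $\gamma\ne0$ therefore makes the code MDS.
- A node with label $(t,u)$ is repaired from the $\ell$ checks with $x_t=u$. Those with $s=0$ give its rows with $x_t=u$, and the others give its remaining rows. Helpers with the same label are read completely. Every other helper is read only in the $\ell/r$ rows with $x_t=u$.

This process satisfies
$$F(P)\le\frac{N^2}{rm},\qquad B(P)=\frac{\ell}{r}\Big(1+\frac{r-1}{rm}\Big)N^2+O(N).\tag{1}$$

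For $r=\ell=2$ the grouped code is not optimal. It has $B(P)\approx\frac32N^2$, while the optimum for linear DRF codes is $\frac{10}{7}N^2+O(N)$ and uses three unequal groups [1], [2]. Further DRF codes with these parameters appear in [3], and the problem without DRF is solved in [4], [5]. The bound of [6] covers every $\ell$, but it weakens as the field grows. We know of no earlier determination of the leading constant for $r=2$ and $\ell=4$.

We prove three lower bounds.

- **Four rows (Theorem 1).** Every repair process of every DRF $(K+2,K,4)$-MDS array code, linear or not, has $B(P)\ge\frac52N^2-6N$. The grouped code has $B(P)\le\frac52N^2-4N+2$. So passing from two rows to four lowers the optimal fraction of the data read by a long DRF code from $5/7$ to exactly $5/8$.
- **Overloaded helpers (Theorem 2).** For DRF codes with $\ell=r^m$ and $(r,m)\ne(2,1)$, the minimum of $F(P)$ is $N^2/(rm)+O(N)$. The case studied in [1] is the only one in which the grouped code can be beaten to leading order in this measure.
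- **Repair by selected checks (Theorem 3).** Consider linear two-parity codes in which each repair uses $\ell$ rows of one fixed parity-check matrix. For $\ell=2^m$ and $N\to\infty$, their least relative excess over the cut-set bound lies between $1/(2m+2)$ and $1/(2m)$.

For the first two results, we attach a directed graph to each row, show that long chains in it have few common successors, and count its arcs.

## II. Some properties

Fix an MDS array code and a repair process. Let $\alpha$ be a uniformly random codeword, and let $\mathsf H$ denote entropy to base $|\Sigma|$. Define
$$\rho(Y)\triangleq|Y|+\mathsf H(\alpha_{\Omega\setminus Y})-K\ell,\qquad Y\subseteq\Omega .$$
For a linear code, $\rho(Y)$ is the rank of the parity-check columns in $Y$.

**Lemma 1.**

1. $\rho$ is submodular, adding one position raises it by an amount in $[0,1]$, and $\rho(\Omega)=r\ell$.
2. If $Y$ lies within $r$ nodes, then $\rho(Y)=|Y|$.
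3. If $X$ lies in node $i$ and $Y\subseteq U_i$, then $\rho(X\cup Y)=\rho(Y)+|X|$. In particular, $\rho(U_i)\le(r-1)\ell$.
4. If the code is DRF and $Y\subseteq U_i$ meets exactly $s$ rows, then $\rho(Y)+|Z_i|-s\le\rho(U_i)$.

*Proof.* Part 1 holds because entropy is monotone and submodular and one symbol has entropy at most $1$. In part 2, the complement of $Y$ contains $K$ nodes and so has entropy $K\ell$.

Suppose $X\cap Y=\emptyset$ and $\alpha_X$ is determined by the symbols outside $X\cup Y$. Then the complements of $Y$ and of $X\cup Y$ have equal entropy, so $\rho(X\cup Y)=\rho(Y)+|X|$. This proves part 3, whose last claim follows by taking $X$ to be all of node $i$.

For part 4, add to $Y$ one position of $U_i$ from each of the $|Z_i|-s$ rows of $Z_i$ that $Y$ misses. Each new symbol is determined by the rest of its row, which lies outside the current set. So each addition raises $\rho$ by $1$. ∎

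Until Lemma 4, the code is DRF with $r=2$ and $\ell=2\kappa$. We call node $i$ *balanced* if $|Z_i|=\kappa$.

**Lemma 2.** If $\kappa\ge2$ and node $i$ is not balanced, then
$$|U_i|\le(\kappa-1)(N-1)+\binom{2\kappa-1}{\kappa}.$$

*Proof.* The case $|Z_i|<\kappa$ is immediate. For distinct helpers $j,k$, apply parts 2–4 of Lemma 1 to $Y=\{j,k\}\times(Z_{i,j}\cap Z_{i,k})$. This gives
$$|Z_{i,j}\cap Z_{i,k}|\le\ell-|Z_i|.\tag{2}$$
If $|Z_i|=\ell$, the sets $Z_{i,j}$ are disjoint and $|U_i|=2\kappa$. This suffices because $N\ge3$.

If $\kappa<|Z_i|<\ell$, then by (2) each $\kappa$-subset of $Z_i$ lies in at most one $Z_{i,j}$. The claim follows by summing
$$|Z_{i,j}|\le\kappa-1+\binom{|Z_{i,j}|}{\kappa}$$
over $j$. ∎

**Definition 3.** Let $A\subseteq V$ be finite sets, and let each $g\in A$ have a set of *successors* $\Gamma(g)\subseteq V\setminus\{g\}$. A *chain* is a sequence $g_1,\dots,g_k$ in $A$ with $g_t\in\Gamma(g_s)$ whenever $s<t$. Its *common successors* are the elements of $\bigcap_s\Gamma(g_s)$.

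**Lemma 3.** Fix a row $a$. Let $A_a$ be the set of balanced nodes $i$ with $a\in Z_i$, and let $\Gamma_a(i)=\{j\ne i:a\in Z_{i,j}\}$. Then every chain of length $\kappa+1$ in $A_a$ has at most one common successor.

*Proof.* Put $Y_t=\big(\bigcap_{s\le t}\Gamma_a(g_s)\big)\times\{a\}$. Parts 3 and 4 of Lemma 1 give $\rho(Y_1)\le\kappa+1$.

For $t\ge2$ we have $Y_t\subseteq U_{g_t}$ and $Y_t\cup\{(g_t,a)\}\subseteq Y_{t-1}$. Part 3 then gives $\rho(Y_t)\le\rho(Y_{t-1})-1$. Hence $\rho(Y_{\kappa+1})\le1$, whereas any two positions have rank $2$ by part 2. ∎

We next allow any number of parities. The division by $r$ in the following proof adapts the intersection argument used for optimal-access codes by Tamo, Wang and Bruck [9] and by Balaji, Vajha and Kumar [10].

**Lemma 4.** Let the code be DRF with $\ell=r^m$, $m\ge1$. Put $\Gamma(i)=\{j\ne i:B_{i,j}\le\ell/r\}$, and call $i$ *regular* if $|\Gamma(i)|>(r-1)\ell$.

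1. If $i$ is regular, then $|Z_i|=\ell-\ell/r$ and $Z_{i,j}=Z_i$ for all $j\in\Gamma(i)$. Moreover, $\rho(J\times Z_i)=\rho(U_i)=(r-1)\ell$ for every $r$-subset $J$ of $\Gamma(i)$.
2. If $g_1,\dots,g_{m+1}$ is a chain of regular nodes and some row lies in none of the sets $Z_{g_s}$, then the chain has at most $r-1$ common successors.

*Proof.* For an $r$-subset $J$ of $\Gamma(i)$, let $Y=U_i\cap(J\times[\ell])$. By Lemma 1,
$$(r-1)\ell\le|Y|=\rho(Y)\le\rho(U_i)\le(r-1)\ell .$$
So $|Z_{i,j}|=\ell-\ell/r$ for all $j\in\Gamma(i)$. Also, $Y$ meets every row of $Z_i$, by part 4 of Lemma 1.

Since $J$ is arbitrary, each row of $Z_i$ is read at no more than $r-1$ members of $\Gamma(i)$. As $|\Gamma(i)|>(r-1)\ell$, some $j\in\Gamma(i)$ has $Z_{i,j}=Z_i$. The other sets $Z_{i,j}$, $j\in\Gamma(i)$, are subsets of $Z_i$ of the same size. This proves part 1.

For part 2, suppose that $J$ is a set of $r$ common successors. Put
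$$S_0=[\ell],\qquad S_t=[\ell]\setminus\bigcup_{s\le t}Z_{g_s},\qquad W_t=\bigcup_{s\le t}U_{g_s}.$$
Each $U_{g_s}$ has the same rank as its subset $J\times Z_{g_s}$. Submodularity therefore gives
$$\rho(W_t)=\rho\big(J\times([\ell]\setminus S_t)\big)=r(\ell-|S_t|).$$
By the chain property and part 1, $W_t$ contains the positions of node $g_t$ outside the rows $S_{t-1}$. After adding the other $|S_{t-1}|$ positions of that node, the set contains $U_{g_t}$ and all of node $g_t$, so it has rank $r\ell$. Thus
$$r\ell\le r(\ell-|S_t|)+|S_{t-1}|,$$
that is, $|S_t|\le|S_{t-1}|/r$. It follows that $|S_{m+1}|<1$, contrary to the hypothesis. ∎

We now count successors when long chains have few of them in common. Define
$$\varphi_\kappa(x)\triangleq x^2-\frac{\big((\kappa+2)x-\kappa\big)_+^2}{4(\kappa+1)} .$$
For $A=V$ and $c=0$, the next lemma is the Turán-type bound for digraphs of Brown and Harary [11]. Our proof extends the Caro–Wei random-greedy argument (see [12]) to account for the vertices outside $A$.

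**Lemma 5.** In Definition 3, let $|V|=n\ge1$ and $\kappa\ge1$. If every chain of length $\kappa+1$ has at most $c$ common successors, then
$$D\triangleq\sum_{g\in A}\big(n-|\Gamma(g)|\big)\ \ge\ \frac{n^2\varphi_\kappa(|A|/n)-2c|A|}{\kappa}.$$

*Proof.* Let $p=n-|A|$. For $g\in A$, put
$$\lambda_g=|\{h\in A:g\notin\Gamma(h)\}|,\qquad y_g=\frac1p\big|(V\setminus A)\setminus\Gamma(g)\big|,$$
with $y_g=0$ if $p=0$. Then $D=\sum_{g\in A}(\lambda_g+py_g)$.

Build a random chain, starting from $C=V$. In each step, choose $g$ uniformly from $C\cap A$ and replace $C$ by $C\cap\Gamma(g)$. Stop after $\kappa+1$ steps, or earlier if $C\cap A=\emptyset$.

Let $\pi_g$ be the probability that $g$ is chosen. Let $\eta_v$ be the probability that all $\kappa+1$ steps occur and $v$ remains in $C$. Then
$$\sum_{g\in A}\pi_g\le\kappa+1,\qquad\sum_{v\in V}\eta_v\le c.\tag{3}$$

A vertex $g\in A$ leaves $C$ at some step with probability $1-\eta_g$. In a step that begins with $g\in C$, it is chosen with probability $1/|C\cap A|$, and it leaves with probability at most $\lambda_g/|C\cap A|$. Summing over the steps gives $\lambda_g\pi_g\ge1-\eta_g$. Hence, for every $s\ge0$,
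$$\lambda_g+s^2\pi_g\ge2s\sqrt{\lambda_g\pi_g}\ge2s(1-\eta_g).\tag{4}$$

A vertex $v\notin A$ is a successor of $\kappa+1$ chosen vertices with probability $\eta_v$, and otherwise of at most $\kappa$. So $\sum_{g:\,v\in\Gamma(g)}\pi_g\le\kappa+\eta_v$. If $p>0$, averaging over $v$ gives
$$\sum_{g\in A}(1-y_g)\pi_g\le\kappa+\frac1p\sum_{v\notin A}\eta_v.\tag{5}$$

Fix $\sigma\ge0$ and let $\tau=(\sigma-p/2)_+$. Then $2\tau+p\ge2\sigma$ and $0\le\sigma^2-\tau^2\le p\sigma$. Combine (4) at $s=\sigma$ and at $s=\tau$, with weights $1-y_g$ and $y_g$, to obtain
$$\lambda_g+py_g+\big[\tau^2+(\sigma^2-\tau^2)(1-y_g)\big]\pi_g\ \ge\ 2\sigma-2\sigma\eta_g .$$
Sum over $g$ and apply (3) and (5). When $p=0$, we have $\tau=\sigma$ and (5) is not needed. The result is
$$D\ge2\sigma|A|-\kappa\sigma^2-\tau^2-2\sigma c.\tag{6}$$

Take $\sigma=|A|/\kappa$ if $|A|\le\kappa p/2$, and $\sigma=(|A|+p/2)/(\kappa+1)$ otherwise. In both cases $\sigma\le|A|/\kappa$ and
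$$2\sigma|A|-\kappa\sigma^2-\tau^2=\frac1\kappa\Big(|A|^2-\frac{(|A|-\kappa p/2)_+^2}{\kappa+1}\Big)=\frac{n^2}{\kappa}\varphi_\kappa\Big(\frac{|A|}n\Big).$$
Substituting in (6) proves the lemma. ∎

**Example.** The second term of $\varphi_\kappa$ is necessary. Split $A$ into one group of size $t$ and $\kappa$ further groups of equal size. The successors of a vertex in the first group are the members of $A$ outside that group. The successors of any other vertex of $A$ are all vertices outside its own group. Then $c=0$ and
$$D=\frac{(|A|-t)^2}{\kappa}+t^2+pt .$$
Up to rounding, the best $t$ attains the bound of Lemma 5. For $\kappa=1$, this is the leading-order pattern of the first two block rows of the extremal matrix in [1].

The last lemma gives conditions under which this gain in some rows is cancelled by the loss in the others.

**Lemma 6.** Suppose that
$$(r-1)\kappa\ge2\qquad\text{and}\qquad(\kappa+1)\Big(1-\frac1r\Big)^2\ge1-\frac1\ell.\tag{7}$$
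If $x_1,\dots,x_\ell\in[0,1]$ have mean $1/r$, then $\sum_a\varphi_\kappa(x_a)\ge\ell/r^2$.

*Proof.* Put $\delta_a=x_a-1/r$, so that $\sum_ax_a^2=\ell/r^2+\sum_a\delta_a^2$.

The function $((\kappa+2)x-\kappa)_+$ is convex and equals $2$ at $x=1$. By the first condition in (7), it vanishes for $x\le1/r$. Its value at $x_a$ is therefore at most $2(\delta_a)_+/(1-1/r)$.

The $\delta_a$ sum to zero, so at most $\ell-1$ of them are negative, and
$$\sum_a(\delta_a)_+^2\le\Big(\sum_a(\delta_a)_+\Big)^2=\Big(\sum_a(-\delta_a)_+\Big)^2\le(\ell-1)\sum_a(-\delta_a)_+^2 .$$
Equivalently, $\sum_a(\delta_a)_+^2\le(1-1/\ell)\sum_a\delta_a^2$. Hence
$$\sum_a\varphi_\kappa(x_a)\ge\frac{\ell}{r^2}+\Big(1-\frac{1-1/\ell}{(\kappa+1)(1-1/r)^2}\Big)\sum_a\delta_a^2\ge\frac{\ell}{r^2}.\qquad∎$$

## III. Lower bound on $B(P)$

We first combine Lemmas 2, 3, 5 and 6. No restriction is placed on the repair process.

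**Theorem 1.** Every repair process of a DRF $(K+2,K,4)$-MDS array code satisfies
$$B(P)\ge\tfrac52N^2-6N,$$
and for every $N\ge3$ the grouped code has $B(P)\le\frac52N^2-4N+2$.

More generally, if $\ell=2\kappa\ge4$, every repair process of a DRF $(K+2,K,\ell)$-MDS array code satisfies
$$B(P)\ge\frac{\ell+1}{2}N^2-(\ell+2)N-\frac{b^2}{2},\qquad b\triangleq\binom{2\kappa-1}{\kappa}-\kappa-1.\tag{8}$$

*Proof.* Since $B(P)=\ell N(N-1)-\sum_i|U_i|$, we bound the number of skipped symbols. Let $V$ be the set of balanced nodes, $n=|V|$ and $w=N-n$. We claim that
$$\sum_{i,j\in V,\ i\ne j}|Z_{i,j}|\le\Big(\kappa-\frac12\Big)n^2+2n.\tag{9}$$

We may assume $n\ge1$. For each row $a$, apply Lemma 5 to $A_a\subseteq V$ with successor sets $\Gamma_a(i)\cap V$, and call the resulting sum $D_a$. Lemma 3 allows $c=1$.

Each balanced node lies in exactly $\kappa$ of the sets $A_a$. So $\sum_a|A_a|=\kappa n$, and the numbers $|A_a|/n$ have mean $1/2$. Condition (7) holds with equality in both parts when $\kappa=2$. It also holds when $\kappa\ge3$, because then $(\kappa+1)/4\ge1$. Lemma 6 gives
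$$\sum_aD_a\ge\frac1\kappa\Big(\frac{\ell n^2}{4}-2\kappa n\Big)=\frac{n^2}{2}-2n .$$
The left side of (9) equals $\sum_a(n|A_a|-D_a)$, which proves the claim.

A balanced node skips at most $\kappa$ symbols at each of the $w$ unbalanced helpers. Lemma 2 covers the repairs of the unbalanced nodes. Altogether,
$$\begin{aligned}
\sum_i|U_i|&\le\Big(\kappa-\frac12\Big)n^2+2n+\kappa nw+w\Big[(\kappa-1)(N-1)+\binom{2\kappa-1}{\kappa}\Big]\\
&=\Big(\kappa-\frac12\Big)N^2+2N-\frac{w^2}{2}+bw\\
&\le\Big(\kappa-\frac12\Big)N^2+2N+\frac{b^2}{2}.
\end{aligned}$$
This proves (8), and $b=0$ when $\ell=4$.

Finally, let $n_1,\dots,n_4$ be the group sizes of the grouped code with $r=m=2$. They differ by at most one, so $\sum_kn_k^2\le N^2/4+1$. Therefore
$$B(P)=2N(N-1)+2\sum_kn_k(n_k-1)\le\tfrac52N^2-4N+2.\qquad∎$$

**Note.** For $\ell=2$ the first condition in (7) fails, and the same method recovers the constant of [1] without assuming linearity. The two rows have densities $x\ge1/2$ and $1-x$, and
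$$\varphi_1(x)+\varphi_1(1-x)=\begin{cases}\frac12-\frac18\big(x^2+(1-x)^2\big)\ge\frac{31}{72},&\frac12\le x\le\frac23,\\[2pt]\frac37+\frac78\big(x-\frac57\big)^2,&\frac23\le x\le1.\end{cases}$$
The minimum is $3/7$. By (2), an unbalanced node skips at most two symbols in total. So
$$\sum_i|U_i|\le\tfrac47n^2+2n+nw+2w\le\tfrac47N^2+2N,$$
and $B(P)\ge\frac{10}{7}N^2-4N$ over every alphabet.

Using Lemma 4 in place of Lemma 3 gives a result for all $r$ and $m$.

**Theorem 2.** Let $\ell=r^m$ with $m\ge1$ and $(r,m)\ne(2,1)$. Every repair process of a DRF $(K+r,K,\ell)$-MDS array code satisfies
$$F(P)\ge\frac{N^2}{rm}-r(\ell+1)N .$$
If in addition every $B_{i,j}$ equals $\ell/r$ or $\ell$, then
$$B(P)\ge\frac{\ell}{r}\Big(1+\frac{r-1}{rm}\Big)N^2-O(N).$$
The grouped code attains both bounds up to $O(N)$.

*Proof.* We use the notation of Lemma 4. For a regular node $i$, put $\Gamma'(i)=\Gamma(i)$ and $R_i=[\ell]\setminus Z_i$. For any other node, put $\Gamma'(i)=\emptyset$ and let $R_i$ be any set of $\ell/r$ rows. In both cases $|R_i|=\ell/r$.

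For each row $a$, apply Lemma 5 with $V=[N]$, $A=\{i:a\in R_i\}$, successor sets $\Gamma'$, $\kappa=m$ and $c=r-1$. Its hypothesis holds by Lemma 4, since a chain containing an irregular node has no common successor. The densities of these $\ell$ sets have mean $1/r$.

The first condition in (7) holds because $(r,m)\ne(2,1)$. The second reads $\frac34\ge\frac34$ for $(r,m)=(2,2)$ and $\frac89\ge\frac23$ for $(r,m)=(3,1)$. In all other cases its left side is at least $1$. Summing over the rows and using Lemma 6,
$$\frac{\ell}{r}\sum_i\big(N-|\Gamma'(i)|\big)\ge\frac1m\Big(\frac{\ell N^2}{r^2}-2(r-1)\frac{\ell N}{r}\Big).$$
Since $|\Gamma(i)|\le|\Gamma'(i)|+(r-1)\ell$, it follows that
$$F(P)=\sum_i\big(N-1-|\Gamma(i)|\big)\ge\frac{N^2}{rm}-\big[1+(r-1)(\ell+2)\big]N .$$
The bracket is less than $r(\ell+1)$ because $\ell\ge r$.

Under the additional hypothesis, $B(P)=\frac\ell rN(N-1)+(\ell-\frac\ell r)F(P)$, which gives the second bound. Tightness follows from (1). ∎

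Theorem 2 does not control the total access when helpers may read intermediate amounts. For two parities, we can allow such reads if the repairs have the following form.

**Definition 4.** A repair process of a linear code is a *selection process* if there are an $r\ell\times N\ell$ parity-check matrix $\mathbb H$ and sets $M_1,\dots,M_N$ of $\ell$ checks (rows of $\mathbb H$) such that:

- the submatrix of $\mathbb H$ on $M_i$ and node $i$ is invertible;
- the repair of $i$ reads every surviving symbol that occurs in a check of $M_i$.

The grouped code is repaired in this way. The next proof uses entropy along a random order, an idea from Radhakrishnan [13]. Its inequality (11) is close in spirit to the satisfiability coding lemma [14].

**Theorem 3.** Let $N>4^\ell$. Every selection process of a linear $(K+2,K,\ell)$-MDS array code, DRF or not, satisfies
$$B(P)\ge\frac\ell2\Big(1+\frac{1}{2+2\log_2\ell}\Big)(N-4^\ell)^2-\ell N .$$

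*Proof.* Call node $j$ *bad* if some set $Y$ of checks involves fewer than $|Y|/2$ symbols of $j$. Any two nodes give an invertible submatrix of $\mathbb H$, so each $Y$ makes at most one node bad. The set $V$ of remaining nodes thus has size $n\ge N-4^\ell$.

For a check $y$, put $v(y)=\{i\in V:y\in M_i\}$, and let $d(y,y')=|v(y)\triangle v(y')|$. Note that $\sum_y|v(y)|=n\ell$.

Fix $j\in V$. By Hall's theorem, each symbol $e$ of node $j$ can be assigned two checks $\sigma_1(e),\sigma_2(e)$ containing it, so that every check is assigned exactly once. The submatrix on $M_j$ and node $j$ is invertible. So there is also a bijection $\tau$ from the symbols of $j$ to $M_j$ such that $e$ occurs in $\tau(e)$.

For $s=1,2$, the symbol $e$ is read by the repair of every node other than $j$ in $v(\sigma_s(e))\cup v(\tau(e))$. Average over $s$ and sum over all symbols $e$ of nodes in $V$:
$$B(P)+\ell n\ge\frac14\sum_e\sum_{s=1}^2\Big(|v(\sigma_s(e))|+|v(\tau(e))|+d(\sigma_s(e),\tau(e))\Big).$$
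The first terms sum to $n^2\ell$. The second terms sum to $2\sum_y|v(y)|^2$, which is at least $n^2\ell$ by Cauchy–Schwarz. Writing $T$ for the sum of the third terms,
$$B(P)+\ell n\ge\frac{n^2\ell}{2}+\frac T4.\tag{10}$$

To bound $T$, fix $j\in V$ and draw the arcs $\tau(e)\to\sigma_s(e)$ for its symbols $e$ and $s=1,2$. Out-degree minus in-degree is $1$ on $M_j$ and $-1$ elsewhere. The arcs therefore contain $\ell$ arc-disjoint paths joining $M_j$ bijectively to its complement. Call this bijection $f_j$. The triangle inequality gives
$$\sum_{j\in V}\sum_{y\in M_j}d(y,f_j(y))\le T .$$

Now choose a check uniformly at random. Reveal whether it belongs to $M_j$, for $j\in V$, in an independent uniformly random order. The total entropy revealed is at most $\log_2(2\ell)$ bits.

To bound the conditional entropy of answer $j$ from below, condition also on the pair $\{y,f_j(y)\}$ containing the chosen check. If the two checks agree in all earlier answers, then answer $j$ is a fair bit. This happens exactly when $j$ comes first among the $d(y,f_j(y))$ indices where they differ. The chain rule and Cauchy–Schwarz give
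$$\log_2(2\ell)\ge\frac1\ell\sum_{j\in V}\sum_{y\in M_j}\frac1{d(y,f_j(y))}\ge\frac{n^2\ell}{T}.\tag{11}$$
Substituting $T\ge n^2\ell/\log_2(2\ell)$ into (10) proves the theorem. ∎

## IV. Numerical results

Table I lists $B(P)/(NK\ell)$, the average number of symbols read per repair divided by the file size, for two-parity DRF codes. The column for $\ell=2$ evaluates the bound of [1].

**Table I.** Normalized average access.

| $N$ | $\ell=2$, bound of [1] | Cut-set bound | $\ell=4$, Theorem 1 | $\ell=4$, grouped code |
|---|---|---|---|---|
| 12 | 0.742 | 0.550 | 0.600 | 0.650 |
| 26 | 0.726 | 0.521 | 0.615 | 0.636 |
| 32 | 0.724 | 0.517 | 0.617 | 0.633 |
| 100 | 0.717 | 0.505 | 0.622 | 0.628 |
| 200 | 0.716 | 0.503 | 0.624 | 0.626 |
| $\infty$ | $5/7$ | $1/2$ | $5/8$ | $5/8$ |

For $\ell=4$, Theorem 1 exceeds the cut-set bound whenever $N>8$. At every length, it is within $2+2/N$ symbols per repair of the grouped code, which is about half of one node.

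For $\ell=2^m\ge8$, Theorems 2 and 3 suggest that the optimal limit for two-parity DRF codes is $\frac12+\frac1{4m}$. We have not proved this for unrestricted repair processes, where (8) gives only $\frac12+\frac1{2\ell}$. The case $\ell=3$, and the case $\ell=4$ without DRF, are also not settled here.
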